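# Lower Bounds on the Local Convergence Rate of the Modified LS Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the modified Liu–Storey formula $\beta_k^{VLS}$ can converge without restarts when the line search is exact or nearly exact. The Hessian is assumed to be Lipschitz continuous and positive definite near the minimizer $x^*$, with condition number $\kappa$ at $x^*$. In every dimension, if $\kappa<3+2\sqrt2$, every nonterminating run converging to $x^*$ satisfies $\|x_k-x^*\|\ge e^{-Ck^2}$ infinitely often. For arbitrary $\kappa$, no such run has Q-order greater than one. For two variables and arbitrary $\kappa$, every such run satisfies $\|x_k-x^*\|\ge\kappa^{-k^2/4}e^{-o(k^2)}$ infinitely often. The constant $1/4$ is attained when $\kappa\ge3+2\sqrt2$ and can be replaced by zero below this threshold.

**Keywords:** Unconstrained Optimization, Conjugate Gradient Method, Rate of Convergence, Lower Bound

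## 1. Introduction

This paper asks how far the convergence theorem of Liu and Zheng [1] can be strengthened to a statement of fast local convergence.

Let $f:R^n\to R$ have gradient $g$, and write $g_k=g(x_k)$. The method of [1] minimizes $f$ by the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1.1}$$

$$\beta_k=\beta_k^{VLS}=-\frac{g_k^T(g_k-t_kg_{k-1})}{d_{k-1}^Tg_{k-1}},\qquad t_k=\frac{\|g_k\|}{\|g_{k-1}\|}.\tag{1.2}$$

Replacing $t_k$ by 1 gives the LS formula [2]. The factor $t_k$ comes from Wei, Yao and Liu [3] (see also [4]), whose method coincides with (1.2) under exact line search.

In [1], $\liminf\|g_k\|=0$ is proved under the Grippo–Lucidi line search [5]. That search imposes $\|x_{k+1}-x_k\|\le\tau\|g_k\|$. If $g$ is $L$-Lipschitz and $\tau L<1$, this alone rules out superlinear convergence. To find the limits of the formula itself, we replace backtracking by any steps $\alpha_k>0$ with

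$$|g_{k+1}^Td_k|\le\min\{1/4,\ \Lambda\|g_{k+1}\|\}\,|g_k^Td_k|,\tag{1.3}$$

where $\Lambda\ge0$ is fixed. Exact line search is the case $\Lambda=0$. These steps pass the Grippo–Lucidi test $-c_2\|g_k\|^2\le g_k^Td_k\le-c_1\|g_k\|^2$ with $c_1=1/2$ and $c_2=3/2$.

With restarts, the classical methods converge $n$-step quadratically [6]. Without restarts, Crowder and Wolfe [7] gave an example of linear convergence. The closest earlier result is due to Powell [8]: on a convex quadratic, the classical method with any downhill initial direction either terminates or converges only linearly. The bounds in [9] concern the worst case. In [10], one smooth BFGS run of Q-order one is constructed. Our lower bounds apply to every run, on nonquadratic functions as well. They involve the quantities

$$\mathcal R=\liminf_{k\to\infty}\frac1{k^2}\ln\frac1{\|x_k-x^*\|},\qquad \kappa_*=3+2\sqrt2 .$$

Any run of R-order greater than one has $\mathcal R=\infty$. This includes runs that converge $m$-step quadratically for some $m$.

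Section 2 proves $\mathcal R<\infty$ in every dimension, under a condition that always holds when $\kappa<\kappa_*$. Section 3 treats $n=2$, where $\mathcal R\le\frac14\ln\kappa$ for all $\kappa$, and $\mathcal R=0$ for $\kappa<\kappa_*$. Section 4 constructs a run with $\mathcal R=\frac14\ln\kappa$ for each $\kappa\ge\kappa_*$.

## 2. A Lower Bound in Every Dimension

**Assumption (A):**

1) $g(x^*)=0$, the Hessian of $f$ is Lipschitz continuous near $x^*$, and $A=\nabla^2f(x^*)$ is positive definite with condition number $\kappa$.

2) The sequence $x_k$ satisfies (1.1)–(1.3), $g_k\ne0$ for all $k$, and $x_k\to x^*$.

All estimates below are for large $k$. We write $p\asymp q$ when $p/q$ lies between positive constants. Put

$$\gamma_k=\|g_k\|,\quad y_k=g_{k+1}-g_k,\quad \chi_k=\frac{g_k^Tg_{k-1}}{\gamma_k\gamma_{k-1}},\quad \sigma_k=\frac{g_{k+1}^Td_k}{g_k^Td_k},\quad r_k=-\frac{g_k^Td_k}{\gamma_k^2}.$$

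Then $\gamma_k\asymp\|x_k-x^*\|$, and (1.1)–(1.3) give

$$\beta_k=\frac{t_k^2(1-\chi_k)}{r_{k-1}},\qquad r_k=1+(1-\chi_k)\sigma_{k-1},\qquad\sigma_{k-1}=O(\gamma_k).\tag{2.1}$$

Let $A_k$ be the mean Hessian on $[x_k,x_{k+1}]$, so that $y_k=\alpha_kA_kd_k$. Let $W=(\kappa-1)/(2\sqrt\kappa)$. Note that $W<1$ exactly when $\kappa<\kappa_*$.

**Lemma 2.1.** Under Assumption (A), we have $t_k=O(1)$, $\|d_k\|\asymp\gamma_k$, $\alpha_k\asymp1$, $1-\chi_k\asymp1$, $A_k=A+O(\gamma_k)$, and

$$t_k^2-2t_k\chi_k\le W^2+o(1).\tag{2.2}$$

**Proof.** We have $d_k^Ty_k=(1-\sigma_k)r_k\gamma_k^2=(1+o(1))\gamma_k^2$ and $A_k\to A$. Kantorovich's inequality therefore gives

$$\|y_k\|\,\|d_k\|\le\big(\sqrt{1+W^2}+o(1)\big)\gamma_k^2 .$$

Since $\|d_k\|\ge r_k\gamma_k$ and $\|y_k\|^2=\gamma_k^2(1+t_{k+1}^2-2t_{k+1}\chi_{k+1})$, we obtain (2.2). Hence $t_k=O(1)$ and $A_k=A+O(\gamma_k)$.

As in [1], $\|g_{k+1}-t_{k+1}g_k\|\le2\|y_k\|$, so

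$$\beta_{k+1}\|d_k\|\le\frac{2\gamma_{k+1}\|y_k\|\,\|d_k\|}{r_k\gamma_k^2}=O(\gamma_{k+1}).$$

Thus $\|d_k\|\asymp\gamma_k$ and $\alpha_k=d_k^Ty_k/d_k^TA_kd_k\asymp1$.

The angle between $g_k$ and $-d_k$ therefore stays away from $\pi/2$. By (1.3), the angle between $g_{k+1}$ and $-d_k$ tends to $\pi/2$. So $\chi_{k+1}$ stays away from 1. ∎

We measure the loss of orthogonality among the gradients by

$$\omega_m(k)=\frac{g_{k-m}^Tg_k}{\gamma_{k-m}^2},\qquad 1\le m\le n.$$

The next lemma adapts the recurrence used to monitor orthogonality in the Lanczos process [11]. Its use here rests on two features: the errors are only $O(\gamma_k)$, and the recurrence can be solved backward.

**Lemma 2.2.** Under Assumption (A), there are numbers $\mu_{m,k}\asymp1$ such that

$$\omega_1(k+1)=\mu_{1,k}(1-t_k)\,\omega_1(k)+O(\gamma_k),\tag{2.3}$$

and, for $2\le m\le n$,

$$\omega_m(k+1)=\mu_{m,k}\,\omega_m(k)+O\Big(\gamma_k+\sum_{1\le p<m}\big(|\omega_p(k)|+t_k^2|\omega_p(k-1)|\big)\Big).\tag{2.4}$$

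**Proof.** Put $j=k+1-m$ and $\mu_{m,k}=\alpha_k(1-\chi_j)/(\alpha_{j-1}r_{j-1})$. By (1.1)–(1.3) and Lemma 2.1,

$$g_k^Tg_{k+1}=\beta_kd_{k-1}^Tg_{k+1}+O(\gamma_k^3),$$

$$d_{k-1}^Tg_{k+1}=d_{k-1}^Tg_k+\alpha_kd_{k-1}^TA_kd_k=\frac{\alpha_k}{\alpha_{k-1}}y_{k-1}^Td_k+O(\gamma_{k-1}^2\gamma_k),$$

$$y_{k-1}^Td_k=-g_k^Ty_{k-1}+\gamma_k^2(1-\chi_k)(1-\sigma_{k-1})=(1-t_k)g_{k-1}^Tg_k+O(\gamma_k^3).$$

Combining these with (2.1) and dividing by $\gamma_k^2$ proves (2.3).

Next, $Ad_k=y_k/\alpha_k+O(\gamma_k^2)$ and $\beta_k\gamma_{k-1}^2=O(\gamma_k^2)$. With $b_k=1/\alpha_k+\beta_k/\alpha_{k-1}=O(1)$, it follows that

$$Ag_k=-\frac{g_{k+1}}{\alpha_k}+b_kg_k-\frac{\beta_k}{\alpha_{k-1}}g_{k-1}+O(\gamma_k^2).$$

For $m\ge2$, insert this relation into both sides of $g_j^TAg_k=g_k^TAg_j$ and divide by $\gamma_j^2$. With $\omega_0=1$, the result is

$$\frac{\omega_m(k+1)-\mu_{m,k}\omega_m(k)}{\alpha_k}=(b_k-b_j)\omega_{m-1}(k)+\frac{t_{j+1}^2}{\alpha_j}\omega_{m-2}(k)-\frac{\beta_k}{\alpha_{k-1}}\omega_{m-2}(k-1)+O(\gamma_k).$$

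This proves (2.4) for $m\ge3$. For $m=2$, the two terms containing $\omega_0$ add up to $(t_k^2-\beta_k)/\alpha_{k-1}$. By (2.1), $t_k^2-\beta_k=t_k\omega_1(k)+O(\gamma_k)$, so (2.4) holds again. ∎

**Theorem 2.1.** Suppose that Assumption (A) holds and that

$$\liminf_{k\to\infty}\big(|1-t_k|+|\chi_k|\big)>0.\tag{2.5}$$

Then $\mathcal R<\infty$. That is, for some $C$, we have $\|x_k-x^*\|\ge e^{-Ck^2}$ infinitely often.

**Proof.** Let

$$Z_k=\gamma_k+\sum_{m=1}^n\big(|\omega_m(k)|+t_k^2|\omega_m(k-1)|\big).$$

Lemma 2.2 and the bound $|\omega_m(k)|\le\gamma_k/\gamma_{k-m}$ give a constant $B\ge1$ such that

$$Z_{k+1}\le BZ_k,\qquad Z_k\le Bt_k\qquad(k\ge k_0).$$

Suppose that $Z_N\ge\theta^N$ for some $\theta\in(0,1)$ and infinitely many $N$. For these $N$, we have $t_k\ge B^{-N-1}\theta^N$ whenever $k_0\le k\le N$. Multiplying gives $\ln(1/\gamma_N)=O(N^2)$, as required.

It remains to exclude the possibility $Z_k^{1/k}\to0$. Assume that it holds. The cosine between $g_i$ and $g_j$ is

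$$\omega_{j-i}(j)\,\gamma_i/\gamma_j,\qquad k\le i<j\le k+n.\tag{2.6}$$

The Gram matrix of $n+1$ unit vectors in $R^n$ is singular. Hence the numbers (2.6) cannot all tend to zero along any sequence of $k$.

If $\gamma_{k+n}/\gamma_k$ were bounded below along a subsequence, the ratios in (2.6) would be bounded there, because $t_k=O(1)$. The cosines would then tend to zero. Hence $\gamma_{k+n}/\gamma_k\to0$, and for every fixed $M\ge1$,

$$\sum_{i\ge0}M^i\gamma_{k+i}=O(\gamma_k).\tag{2.7}$$

Since $t_k\chi_k=\omega_1(k)\to0$, condition (2.5) keeps $|1-t_k|$ away from zero.

We now show by induction on $m$ that $\omega_m(k)=O(\gamma_k)$. Use (2.3) for $m=1$. For $m\ge2$, use (2.4), the induction hypothesis, and $t_k^2\gamma_{k-1}=O(\gamma_k)$. In both cases there is $M\ge1$ with

$$|\omega_m(k)|\le M\big(|\omega_m(k+1)|+\gamma_k\big).$$

Iterating gives

$$|\omega_m(k)|\le M^pZ_{k+p}+\sum_{i<p}M^{i+1}\gamma_{k+i}.$$

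The first term tends to zero as $p\to\infty$, and (2.7) completes the induction.

Every cosine in (2.6) is now $O(\gamma_i)$ and so tends to zero. This is a contradiction. ∎

**Corollary 2.1.** Suppose that Assumption (A) holds, in any dimension.

1) If $\kappa<\kappa_*$, then $\mathcal R<\infty$. The run is not $m$-step quadratically convergent for any $m$.

2) For any $\kappa$, there is no $p>1$ with $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^p)$.

**Proof.** If (2.5) fails, then (2.2) gives $W\ge1$. This proves 1). The estimate in 2) would imply both $\mathcal R=\infty$ and $t_k\to0$. The latter implies (2.5), contradicting Theorem 2.1. ∎

## 3. The Sharp Bound for Two Variables

For $n=2$ we can remove (2.5) and find the best constant. Assumption (A) holds throughout this section. Let $\lambda_1\le\lambda_2$ be the eigenvalues of $A$, and put $\ell=\ln\kappa$.

Identify $R^2$ with $\mathbb C$. For a unit vector $e$, define real numbers $a(e)$ and $w(e)$ by

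$$Ae=a(e)\big(1+iw(e)\big)e.$$

If $e$ has coordinates $e^{(1)},e^{(2)}$ in an orthonormal eigenbasis, put $s(e)=\ln(\sqrt\kappa\,|e^{(2)}/e^{(1)}|)\in[-\infty,\infty]$. Direct calculation gives

$$|w(e)|=T(s(e)),\quad\text{where } T(s)=\frac W{\cosh s},\qquad s\Big(\frac{Ae}{\|Ae\|}\Big)=s(e)+\ell.$$

Let $a_k,w_k,s_k$ be the values at $e_k=d_k/\|d_k\|$. Define the real numbers $u_k$ and $P_k$ by

$$d_k=-r_k(1+iu_k)g_k,\qquad P_k=a_ku_ku_{k+1}.$$

By Lemma 2.1, $u_k$ is bounded.

**Lemma 3.1.** There is a real $h_k=u_k+w_k+O(\gamma_k)$ such that

$$t_{k+1}=\frac{|h_k|(1+O(\gamma_k))}{\sqrt{1+u_k^2}},\qquad\chi_{k+1}=\frac{u_k\operatorname{sgn}h_k}{\sqrt{1+u_k^2}}+O(\gamma_k),\tag{3.1}$$

$$u_{k+1}=h_k(1-\chi_{k+1})(1+O(\gamma_k))=w_k+(1-t_{k+1})u_k+O(\gamma_k),\tag{3.2}$$

$$e_{k+1}=\pm\frac{(i-u_{k+1})e_k}{\sqrt{1+u_{k+1}^2}}+O(\gamma_k),\tag{3.3}$$

$$\frac{P_{k+1}}{P_k}=\frac{a_{k+1}u_{k+2}}{a_ku_k}=\big(1-t_{k+1}+O(\gamma_{k-1})\big)(1-\chi_{k+2}).\tag{3.4}$$

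In particular, $|u_k|\asymp t_k$.

**Proof.** Write $A_kd_k=\tilde a(1+i\tilde w)d_k$, where $\tilde w=w_k+O(\gamma_k)$. The equation $d_k^Ty_k=(1-\sigma_k)r_k\gamma_k^2$ determines $\alpha_k$ and gives

$$\frac{g_{k+1}}{g_k}=1-\frac{(1-\sigma_k)(1+i\tilde w)}{1-iu_k}=\frac{\sigma_k-ih_k}{1-iu_k},\qquad h_k=u_k+(1-\sigma_k)\tilde w.$$

Since $\sigma_k=O(\gamma_kt_{k+1})$, it follows that $\sigma_k=O(\gamma_k|h_k|)$. This proves (3.1). Substitution in (1.1) gives

$$d_{k+1}=-\big[1+(1-\chi_{k+1})(\sigma_k+ih_k)\big]g_{k+1}.$$

Together with (3.1), this proves (3.2), (3.3) and $|u_k|\asymp t_k$.

If $e'=(i-u)e/\sqrt{1+u^2}$, then $(u+i)e'=-\sqrt{1+u^2}\,e$. Take the real inner product with $Ae'$ and use the symmetry of $A$. This gives

$$a(e')\big(u+w(e')\big)=a(e)\big(u-w(e)\big).\tag{3.5}$$

By (3.2) and (3.3), we get $a_{k+1}h_{k+1}=a_k(1-t_{k+1})u_k+O(\gamma_k)$. Now $\gamma_k=t_k\gamma_{k-1}=O(|u_k|\gamma_{k-1})$. Applying (3.2) at index $k+1$ gives (3.4). ∎

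When $u_k$ is small, two iterations act on the direction like one step of the power method.

**Lemma 3.2.** Let $\varepsilon=|u_k|+\gamma_{k-1}$. Then $t_{k+1}$ and $|u_{k+1}|$ both equal $T(s_k)+O(\varepsilon)$, and

$$e_{k+2}=\pm\frac{Ae_k}{\|Ae_k\|}+O(\varepsilon),\qquad|u_{k+2}|\le(\kappa+O(\varepsilon))|u_k|.$$

**Proof.** The first assertion follows from (3.1) and (3.2). By (3.3), $e_{k+1}=\pm iAe_k/\|Ae_k\|+O(\varepsilon)$. Since $u_{k+2}=O(\varepsilon)$ by (3.4), another use of (3.3) gives the formula for $e_{k+2}$.

Also $a_{k+1}=\lambda_1\lambda_2a_k/\|Ae_k\|^2+O(\varepsilon)$. Hence (3.1) and (3.4) give

$$\Big|\frac{u_{k+2}}{u_k}\Big|\le\frac{\|Ae_k\|^2}{\lambda_1\lambda_2}\,\big|1-|w_k|\big|\,(1+|w_k|)+O(\varepsilon).$$

Finally, $\|Ae_k\|^2(1+w_k^2)=(\|Ae_k\|^2/a_k)^2\le\lambda_2^2$. ∎

**Lemma 3.3.** Let $\kappa>1$, let $\eta>0$ be small, and let $K$ be large in terms of $\eta$. Suppose that $|u_K|,|u_{K+1}|\le\eta$. Then there is a first $N>K$ with $|u_{N+1}|>\eta$. For $K\le k<N$, the signs of $s_k$ alternate and

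$$|u_{k+2}/u_k|=\kappa^{\operatorname{sgn}s_k}(1+O(\eta)).\tag{3.6}$$

Moreover, $P_N/P_K=1+O(\eta)$.

**Proof.** While $|u_k|,|u_{k+1}|\le\eta$, Lemma 3.2 gives $T(s_k)=O(\eta)$. So $e_k$ lies within $O(\eta)$ of one eigenline. By (3.3), $e_{k+1}$ lies within $O(\eta)$ of the other. Then (3.4) gives (3.6).

Thus $|u_k|$ grows geometrically along one parity and decays geometrically along the other. Hence $N$ is finite and $\sum_{k=K}^N|u_k|=O(\eta)$. Also $\sum_{k=K}^N\gamma_{k-1}=O(\eta)$, because $t_k=O(\eta)$ on this range. Multiplying the factors $P_{k+1}/P_k=1+O(|u_{k+1}|+\gamma_{k-1})$ proves the last assertion. ∎

**Theorem 3.1.** Suppose that Assumption (A) holds and $n=2$. Then $\mathcal R\le\frac14\ln\kappa$. If $\kappa<\kappa_*$, then $\mathcal R=0$.

**Proof.** *The case $\kappa=1$.* Here $w_k=0$. Lemma 3.1 gives

$$\frac{u_{k+1}}{u_k}=1-\frac{|u_k|}{\sqrt{1+u_k^2}}+o(1).$$

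Hence $u_k\to0$ and $u_{k+1}/u_k\to1$. So $\ln(1/t_k)=o(k)$ and $\mathcal R=0$.

*The bound for $\kappa>1$.* We first show that $u_k$ cannot tend to zero along either parity. Suppose it does, and fix $S>0$. For large $k$ of that parity, Lemma 3.2 shows that $|s_k|\le S$ implies $s_{k+2}\ge s_k+\ell/2$, and that $s_k>S$ implies $s_{k+2}>S$. Thus $|s_k|\to\infty$ along this parity, and so $u_{k+1}\to0$. The whole sequence $u_k$ then tends to zero, contradicting Lemma 3.3.

Consequently, for every small $\eta$, there are arbitrarily large indices $M<N$ of opposite parity such that $|u_M|,|u_N|>\eta$ and $|u_k|\le\eta$ for $M<k<N$. Put

$$X_k=\max\{0,\ln(\eta/|u_k|)\},\qquad\ell'=\ell+C\eta,$$

with $C$ large and independent of $\eta$. Lemma 3.2 gives $X_k\le X_{k+2}+\ell'$ for all large $k$. Therefore, apart from a fixed initial segment of indices,

$$X_{N-2j}\le j\ell',\qquad X_{M-2j}\le j\ell'.$$

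If $M+2<N$, then $|u_{M+1}|\le\eta$, and (3.4) gives $|u_{M+2}|\asymp|u_M|$. With (3.6), this yields $X_{M+2j}\le j\ell'+O(1)$ for $M<M+2j<N$. Summing the three estimates,

$$\ln\frac1{\gamma_N}\le\sum_{k\le N}X_k+O_\eta(N)\le\frac{\ell'}8\big(N^2+M^2+(N-M)^2\big)+O_\eta(N)\le\frac{\ell'}4N^2+O_\eta(N).$$

Letting $\eta\to0$ proves $\mathcal R\le\ell/4$.

*The case $1<\kappa<\kappa_*$.* Put $I_k=\ln(1/|P_k|)$ and fix an integer $p$. We claim that there is $\epsilon>0$ such that, for large $k$,

$$|P_k|\le\epsilon\quad\Longrightarrow\quad|I_{k+j}-I_k|\le C\quad(0\le j\le p),\tag{3.7}$$

where $C$ does not depend on $p$.

Let $o(1)$ refer to $\epsilon\to0$ and $k\to\infty$. One of $u_k,u_{k+1}$ is $o(1)$. If it is $u_{k+1}$, then $P_{k+1}/P_k=1+o(1)$, and we start from $k+1$. So assume $u_k=o(1)$, and put $T_j=T(s_k+j\ell)$. By Lemma 3.2, the next $p$ factors (3.4) are alternately

$$(1-T_j)\Big(1\pm\frac{T_j}{\sqrt{1+T_j^2}}\Big)+o(1)\qquad\text{and}\qquad1+o(1).$$

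Since $T_j\le W<1$ and $\sum_jT_j$ is bounded in terms of $\kappa$, (3.7) follows.

If $|P_k|\le\epsilon$ for all large $k$, then (3.7) gives $I_k\le Ck/p+O_p(1)$. Otherwise, take $N$ with $|P_N|>\epsilon$. Apply (3.7) repeatedly, from $k\le N$ up to the first index at which $|P|>\epsilon$. This gives $I_k\le CN/p+O_p(1)$.

Since $\ln(1/t_k)\le I_k+O(1)$, in both cases $\ln(1/\gamma_N)\le CN^2/p+O_p(N)$ for infinitely many $N$. Let $p\to\infty$. ∎

**Remark 3.1.** The loss of speed is caused by the factor $t_k$. For the LS formula with exact line search, $d_k^TA_kd_{k+1}=0$. Hence $g_{k+2}^Td_k=O(\gamma_k^2\gamma_{k+1})$, while $g_{k+2}^Td_{k+1}=0$. In the plane these two conjugate directions are uniformly independent, so $\gamma_{k+2}=O(\gamma_{k+1}\gamma_k)$. By this classical argument, unrestarted LS has R-order at least $(1+\sqrt5)/2$ for $n=2$, whereas every nonterminating convergent VLS run has R-order one.

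## 4. An Example Attaining the Bound

**Theorem 4.1.** For each $\kappa\ge\kappa_*$, there are a strongly convex $C^\infty$ function on $R^2$ and a starting point for which the VLS method with exact line search satisfies Assumption (A), with condition number $\kappa$, and $\mathcal R=\frac14\ln\kappa$.

**Proof.** *A family of problems.* Let $q(x)=\frac12x^TAx$ with $A=\operatorname{diag}(1,\kappa)$. Choose $x_1$ so that the direction of $Ax_1$ has $s=0$. Let $x_2$ be the exact steepest descent iterate for $q$. Take $\varphi\in C_c^\infty$ with $\nabla\varphi(x_1)=Ax_1$ and support disjoint from $\{q\le q(x_2)\}$.

For small $\xi\ge0$, the function

$$f_\xi=q-\frac{\xi}{1+\xi}\varphi$$

is strongly convex, and $g_1=Ax_1/(1+\xi)$. Its run from $x_1$ reaches the same $x_2$ and afterwards stays where $f_\xi=q$. We have $u_2=(1+\xi)w_1$, and (3.5) gives $a_2h_2=\xi a_1w_1$. Hence $P_2>0$ for $\xi>0$.

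From index 2 on, Lemmas 3.1–3.3 hold with the $\gamma$-terms deleted, uniformly in $\xi$. The formulas for $t_{k+1}$, $u_{k+1}$ and $e_{k+1}$ are continuous in $(e_k,u_k)$. We use them to continue the sequences formally if a run terminates. They have two properties.

(a) If $u_k=0$, then $t_{k+1}=T(s_k)$, $u_{k+2}=t_{k+2}=0$, $s_{k+1}=-s_k$ and $s_{k+2}=s_k+\ell$.

(b) If $P_k>0$ and $t_{k+1}<1$, then $0<P_{k+1}<P_k$ and $|u_{k+1}|<1$. If also $t_{k+2}<1$, then $s_{k+1}\ne0$.

Property (a) follows from (3.1)–(3.4). For (b), note that $u_k$ and $h_k$ have the same sign, so $|u_{k+1}|\le t_{k+1}$. The identity $a_{k+1}h_{k+1}=a_k(1-t_{k+1})u_k$ shows that $h_{k+1}$ has this sign too. Thus $\chi_{k+2}>0$, and (3.4) gives $0<P_{k+1}<P_k$. If $t_{k+2}<1$, then $|h_{k+1}|<1+|u_{k+1}|$. Therefore

$$|w_{k+1}|=\big||h_{k+1}|-|u_{k+1}|\big|<1\le W=T(0),$$

and $s_{k+1}\neq0$.

*Nested intervals.* Let $J$ be a nondegenerate compact interval of parameters with endpoint $\xi_0$. Call $(J,\xi_0,K)$ admissible if:

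- $u_K=0$ and $s_K\ge\ell/2$ at $\xi_0$;
- $t_3,\dots,t_K<1$ on $J^\circ=J\setminus\{\xi_0\}$.

By (a), a short interval $[0,\bar\xi]$ is admissible with $\xi_0=0$ and $K=3$.

Take an admissible triple and a small $\eta>0$. We shrink $J$ toward $\xi_0$ as needed. At $\xi_0$, property (a) gives $t_{k+1}\le T(\ell/2)=\tanh(\ell/2)<1$ for all $k\ge K$, and $s_k<0$ when $k-K$ is odd.

Let $N\le\infty$ be the least $k\ge K$ such that $t_{k+1}\ge1$ somewhere on $J$. By (b) and connectedness,

$$s_k<0\text{ on }J\qquad\text{if }K<k<N\text{ and }k-K\text{ is odd}.\tag{4.1}$$

Fix $K'\ge K$, of the same parity as $K$, with $T(s_{K'})<\eta$ at $\xi_0$. For short $J$, we have $N>K'$, $s_{K'}>0$ and $|u_{K'}|,|u_{K'+1}|\le\eta$. Moreover, $I=\ln(1/P_{K'})$ is as large as we wish on $J^\circ$.

For $\xi\in J^\circ$, Lemma 3.3 gives an index $N'$ with $N'-K$ odd and

$$|u_{N'+1}|>\eta,\qquad P_{N'}=O(e^{-I}),\qquad N'-K'\le(2/\ell+O(\eta))I.$$

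Thus $u_{N'}$ is arbitrarily small and $T(s_{N'})\ge\eta/2$. By Lemma 3.2, $s_{N'+2j}>0$ for some $j$ bounded in terms of $\eta$. Now (4.1) forces $N\le N'+2j$. For short $J$, we conclude that

$$N\le(2/\ell+O(\eta))\,I\qquad\text{throughout }J^\circ.\tag{4.2}$$

Let $\xi_1$ be the point of $J$ nearest to $\xi_0$ at which $t_{N+1}=1$. At this point $u_{N+1}=w_N$ and $u_{N+2}=t_{N+2}=0$. So (3.3) gives $s_{N+2}=s_N+\ell$. Also, by (b),

$$|w_N|=\sqrt{1+u_N^2}-|u_N|,\qquad|u_N|<1,\qquad a_N|u_Nw_N|=P_N\le e^{-I}.$$

Hence $|w_N|$ is close to 1, and in particular exceeds $T(\ell/2)$. So $|s_N|<\ell/2$ and $s_{N+2}>\ell/2$.

It follows that $(J',\xi_1,N+2)$ is admissible for a short interval $J'\subset J^\circ$ ending at $\xi_1$ and lying on the side of $\xi_0$.

*The rate.* On $J'\setminus\{\xi_1\}$ we claim that

$$\ln(\gamma_2/\gamma_k)\ge(\ell/4-O(\eta))k^2,\qquad K\le k\le N+2.\tag{4.3}$$

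The gradient norms decrease from index 2 to index $N+2$. Since $t_K=0$ at $\xi_0$, choosing $J$ short ensures (4.3) for $k\le K'/\eta$. For larger $k$, use $\gamma_{j+1}/\gamma_{j-1}=O(P_j)=O(e^{-I})$, which holds for $K'\le j\le N+1$. It gives

$$\ln(\gamma_2/\gamma_k)\ge\tfrac12(k-K')(I-O(1)),$$

and (4.2) yields (4.3).

Repeat the construction with $\eta\to0$. The nested intervals have a common point $\xi^*$. It differs from every distinguished endpoint, since each is excluded from the next interval. At $\xi^*$ all $P_k$ with $k\ge2$ are positive, so the run does not terminate. By (4.3), it converges to 0 with $\mathcal R\ge\ell/4$. Theorem 3.1 gives equality. ∎

For two variables, the largest possible value of $\mathcal R$ therefore jumps from $0$ to $\frac14\ln\kappa$ at $\kappa=3+2\sqrt2$. The example also shows that Powell's alternative of termination or linear convergence fails for the VLS formula, even when $f$ is quadratic near $x^*$. It extends to every $n>2$ by adding $\frac12\sum_{j>2}(x^{(j)})^2$ and starting the new coordinates at zero.

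Two questions remain open for $n\ge3$. We have not shown that (2.5) can be dropped when $\kappa\ge\kappa_*$. Since the example steers $t_k$ toward 1, it also does not decide whether the exponent 2 in Theorem 2.1 is best possible among runs satisfying (2.5).
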